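\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{The Optimal Trade-off between Dictionary Size and Sparsity on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately data on a $d$-dimensional manifold can be reconstructed from a dictionary of $N$ atoms when each point may use only $k$ of them. Vector quantization ($k=1$) has squared error $N^{-2/d}$, and tangent plane codes ($k=d+1$) have squared error $N^{-4/d}$. We find the optimal rate for every $k$. Over manifolds of bounded curvature in high dimension it is $N^{-\beta_k}$, up to constant factors, where
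\[
\beta_k=\frac4d\left(1-\binom dk\Big/\binom{2d}k\right).
\]
Thus $k$ active atoms obtain at least a fraction $1-2^{-k}$ of the tangent plane exponent, however large $d$ is. The optimal code combines one nearby anchor with tangent vectors that are shared over larger and larger regions. The matching lower bound allows arbitrary atoms, coefficients and encoders, so it applies to sparse autoencoders. It needs an ambient dimension $D$ of order $\log N$ only, and for fixed large $D$ it gives the exponent to within $O(1/D)$. The same exponent governs the approximation of smooth functions by $N$ features of which $k$ are active at a time.
\end{abstract}

\section{Introduction}

Suppose that data in $\R^D$ are to be represented by a dictionary of $N$ vectors, called atoms, with each data point approximated by a linear combination of $k$ atoms. This is the model of dictionary learning and of the decoder of a sparse autoencoder. Increasing either $N$ or $k$ reduces the error, but the two have different costs. The first sets the size of the model, and the second sets the length of each representation. One would therefore like to know the best possible error as a function of both. For sparse autoencoders, the measured error follows a power law in $N$ whose exponent changes with $k$ \cite{gao} and with the geometry of the data \cite{zaher}.

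When the data lie on a $d$-dimensional manifold, two cases are well understood. With one atom per point, the manifold is approximated by a finite set. With $d+1$ atoms per point, it can be approximated by tangent planes. For $1<k\le d$ a point cannot afford a tangent plane, and we know of no earlier work that identifies the optimal exponent. The difficulty is that $N$ atoms span as many as $\binom Nk$ subspaces. One has to decide how much of this freedom can be used on a curved set.

We solve this problem for the worst case over manifolds with Lipschitz or H\"older tangent spaces. The construction rests on one observation: a tangent vector that enters with a small coefficient may be taken from a distant point of the manifold. Later atoms of a code make smaller corrections, so they can serve larger regions, and the dictionary can then afford more directions in each region. The larger part of the paper proves that no other way of sharing atoms does better.

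\section{Sparse Coding on Manifolds}

Fix integers $d,k\ge1$ and a number $p\in(0,1]$. Throughout, $c$, $C$ and their subscripted versions are positive constants that depend only on $d,k,p$. Those without a subscript may change from line to line. Vectors carry the Euclidean norm and matrices the operator norm, unless marked otherwise. We write $\Omega=[0,1]^d$ and $[N]=\{1,\dots,N\}$. Expectations and probabilities in $x$ refer to the uniform distribution on $\Omega$.

\begin{definition}[Patch]
For a differentiable map $\Phi:\Omega\to\R^D$ with Jacobian $J$, let
\[
\|\Phi\|_{1,p}=\max\left\{\sup_x\|\Phi(x)\|,\ \sup_x\|J(x)\|,\ \sup_{x\ne y}\frac{\|J(x)-J(y)\|}{\|x-y\|^p}\right\}.
\]
We call $\Phi$ a patch if $\|\Phi\|_{1,p}\le1$.
\end{definition}

Bounded curvature corresponds to $p=1$. A compact $C^{1,p}$ submanifold is a finite union of rescaled patches. Our upper bound extends to such a union by dividing the atoms among its pieces, and our lower bound already holds for a single embedded patch.

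\begin{definition}[Sparse Coding]
A dictionary of size $N$ consists of atoms $v_1,\dots,v_N\in\R^D$ and an offset $v_0\in\R^D$. A code is a measurable map $\gamma:\Omega\to\R^N$, with support $S(x)=\{a:\gamma_a(x)\ne0\}$. It is $k$-sparse if $|S(x)|\le k$ for all $x$. The reconstruction error and the optimal loss are
\[
\err(x)=\Big\|\Phi(x)-v_0-\sum_{a=1}^N\gamma_a(x)v_a\Big\|,\qquad
\cL_{N,k}(\Phi)=\inf\E_x\err(x)^2,
\]
where the infimum is over dictionaries of size $N$ and $k$-sparse codes.
\end{definition}

The exponent that we will obtain for the error is
\begin{equation}\label{eq:alpha}
\alpha_k=\frac{1+p}{d}\left(1-\prod_{j=0}^{k-1}\frac{p(d-j)}{d+p(d-j)}\right)\quad(k\le d),
\qquad \alpha_k=\frac{1+p}d\quad(k>d).
\end{equation}
For $p=1$, the number $2\alpha_k$ is the $\beta_k$ of the abstract.

Yu and Zhang \cite{yuzhang} bound the error of a linearization by a reconstruction term plus a locality term, in which the distance to each anchor is weighted by its coefficient. We need the following variant of their bound, in which every tangent vector has its own base point.

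\begin{lemma}[Linearization with Separate Base Points]\label{lem:lin}
Let $\Phi$ be a patch. For all $x,u_0,\dots,u_m\in\Omega$, $\theta_j\in\R^d$ and $t_j\in\R$,
\begin{multline*}
\Big\|\Phi(x)-\Phi(u_0)-\sum_{j=1}^m t_jJ(u_j)\theta_j\Big\|\\
\le \|x-u_0\|^{1+p}+\sum_{j=1}^m\|t_j\theta_j\|\,\|x-u_j\|^p+\Big\|x-u_0-\sum_{j=1}^mt_j\theta_j\Big\|.
\end{multline*}
\end{lemma}

The lemma indicates how to spend $N$ atoms when the target error is $\epsilon$. An anchor $\Phi(u_0)$ leaves a residual $x-u_0$ of size $\delta_1=N^{-1/d}$. If the $j$th tangent vector corrects a residual of size $\delta_j$, its base point may be at distance $r_j$, where $\delta_jr_j^p=\epsilon$. Only $r_j^{-d}$ base points are then needed, so each can offer $Nr_j^d$ directions. Every real coefficient eliminates one coordinate of the residual, so these directions have to cover a set of dimension $d-j$. The residual therefore shrinks by the factor $(Nr_j^d)^{-1/(d-j)}$. Requiring the last residual to equal $\epsilon$ determines all the scales.

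\begin{definition}[Scales]\label{def:scales}
For $k\le d$ and $0\le j\le k$, let $\epsilon=N^{-\alpha_k}$ and
\[
\pi_j=\prod_{m=j}^{k-1}\frac{p(d-m)}{d+p(d-m)},\qquad
r_j=N^{-(1-\pi_j)/d},\qquad \delta_j=\frac{\epsilon}{r_j^{p}},\qquad
\kappa_j=\frac1{Nr_j^d}=N^{-\pi_j}.
\]
\end{definition}

\begin{proposition}\label{prop:scales}
We have $\epsilon=r_0^{1+p}$, $\delta_1=N^{-1/d}$, $r_0\le\dots\le r_k=1$ and $r_0=\delta_0\ge\dots\ge\delta_k=\epsilon$. Moreover, for $0\le j<j'\le k$,
\begin{align}
\kappa_j&=(\delta_{j+1}/\delta_j)^{d-j},\label{eq:step}\\
\kappa_j^{\,j'-j}&\ge(\delta_{j'}/\delta_j)^{d-j'+1}.\label{eq:jump}
\end{align}
\end{proposition}

\begin{theorem}[Multiscale Coding]\label{thm:upper}
For every $N$ there is a $k$-sparse code $\gamma:\Omega\to[0,1]^N$ with the following property. For every $D$ and every patch $\Phi:\Omega\to\R^D$, there is a dictionary with $v_0=0$ and $\|v_a\|\le\sqrt d$ such that
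\[
\sup_{x\in\Omega}\err(x)\le CN^{-\alpha_k}.
\]
\end{theorem}

The code is computed from $x$ by at most $k$ rounding steps. For a surface of bounded curvature, the squared errors with one, two and three active atoms are of order $N^{-1}$, $N^{-5/3}$ and $N^{-2}$. In general each factor of the product in (\ref{eq:alpha}) is at most $1/2$. Each additional active atom thus removes at least half of the remaining gap to the tangent plane exponent.

\section{Optimality}

A general dictionary need not consist of points and tangent vectors. Its coefficients may be very large, and one atom may be used in many unrelated parts of the manifold. The main theorem shows that none of this improves the exponent, even if sparsity is required only on average.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $D_0=D_0(d,k,p)$ such that the following hold for all $D\ge D_0$.
\begin{itemize}
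\item[(i)] For every $N$ there is a patch $\Phi:\Omega\to\R^D$ such that every dictionary of size $N$ and every code with $\E_x|S(x)|\le k$ satisfy
\[
\Pr\nolimits_x\left[\err(x)\ge cN^{-\alpha_k-C/D}\right]\ge\frac1{2k+2}.
\]
\item[(ii)] There is a single patch in $\R^D$ for which this holds for all $N\ge2$, with the threshold divided by $(\log N)^2$.
\end{itemize}
In both cases the patch is a rescaled graph $\Phi(x)=c_1(x,F(x))$.
\end{theorem}

Such a patch is embedded, and the law of $\Phi(x)$ is within constant factors of the uniform distribution on it. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\begin{equation}\label{eq:main}
cN^{-2\alpha_k}\le\sup_\Phi\cL_{N,k}(\Phi)\le CN^{-2\alpha_k}\qquad\text{whenever } D\ge\max(D_0,\log N).
\end{equation}
Part (ii) describes the setting in which scaling laws are measured, where the data are fixed and $N$ grows. It gives one distribution in $\R^D$ whose loss exponent lies between $2\alpha_k$ and $2\alpha_k+O(1/D)$.

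The proof has a combinatorial part and a probabilistic part.
\begin{itemize}
\item For any assignment of supports, we find points that carry more independent pieces of information about a smooth map than the number of atoms they use. If there were no such points, a random sampling argument would force some small set of points to share an atom. Within that set it would force a second shared atom, and so on. After $k$ atoms, the remaining set is still too thick to be described by them. The scales of Definition~\ref{def:scales} measure this thickness.
\item We show that a random graph admits no accurate code on any such collection of points. The points and their coefficients are described by $O(\log N)$ bits per point, whereas the graph has $D-d$ independent coordinates. This is why a logarithmic ambient dimension suffices.
\end{itemize}

\section{Learning Theory}

The lower bound holds for every dictionary, so it holds for every learning algorithm and every sample size. Conversely, the rate can be attained from unlabeled samples without knowing $\Phi$. For atoms $V=(v_1,\dots,v_N)$ and $z\in\R^D$, let $\phi(V,z)$ be the minimum of $\|z-\sum_a\gamma_av_a\|^2$ over all $\gamma\in[0,1]^N$ with at most $k$ nonzero entries. A standard covering argument, as in \cite{vmb}, gives the following consequence of Theorem~\ref{thm:upper}.

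\begin{theorem}[Generalization Bound]\label{thm:gen}
Let $z_1,\dots,z_n$, $n\ge2$, be independent samples from any distribution on the image of a patch. Let $\hat V$ minimize $\sum_i\phi(V,z_i)$ subject to $\|v_a\|\le\sqrt d$. With probability at least $1-\eta$,
\[
\E_z\,\phi(\hat V,z)\le C\left[N^{-2\alpha_k}+\frac{ND\log n+\log(1/\eta)}n\right].
\]
\end{theorem}

Sparse codes also serve as features for supervised learning, as in tile codings and interpolated lookup tables. There $N$ is the number of parameters of the predictor, and $k$ is the number it reads to make one prediction. Let $\cF=\{f:\Omega\to\R\ :\ \|f\|_{1,p}\le1\}$.

\begin{theorem}[Sparse Features]\label{thm:features}
\mbox{}
\begin{itemize}
\item[(i)] With the code of Theorem~\ref{thm:upper}, every $f\in\cF$ is uniformly within $CN^{-\alpha_k}$ of some function $\sum_aw_a\gamma_a$. Conversely, for every code with $\E_x|S(x)|\le k$ there is an $f\in\cF$ such that
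\[
\inf_{w\in\R^N}\E_x\Big(f(x)-\sum_aw_a\gamma_a(x)\Big)^2\ge cN^{-2\alpha_k}.
\]
\item[(ii)] Let $S$ be a measurable map from $\Omega$ to subsets of $[N]$ of size at most $k$. Let $P(x,w)$ be any predictor that depends on $w\in\R^N$ only through the coordinates in $S(x)$. If the parameter choice $f\mapsto w(f)$ is continuous on $(\cF,\|\cdot\|_{1,p})$, then
\[
\sup_{f\in\cF}\sup_{x\in\Omega}|f(x)-P(x,w(f))|\ge cN^{-\alpha_k}.
\]
\end{itemize}
\end{theorem}

In particular, $d+1$ active features are necessary as well as sufficient for the classical rate $N^{-(1+p)/d}$ of dense linear approximation. By part (ii), a nonlinear readout with continuously chosen parameters does not change the trade-off.

\section{Relationship to Other Methods}

The first group of related results concerns approximation of manifolds. Optimal quantization has squared error of order $N^{-2/d}$ \cite{graf,gruber}. Yu and Zhang \cite{yuzhang} code a point by the nearest point of a cover together with $d$ tangent displacements, and obtain error $N^{-(1+p)/d}$. The case $k>d$ of Theorem~\ref{thm:upper} is essentially their construction. Geometric multi-resolution analysis \cite{acm,mms} learns $(d+1)$-sparse dictionaries with this accuracy for $p=1$. Canas, Poggio and Rosasco \cite{cpr} analyze both clustering by points and clustering by $d$-dimensional flats. These are the closest earlier results, and they treat $k=1$ or $k=d+1$. The direct way to interpolate between them, for $p=1$, uses cells with $k-1$ sides of length $\sqrt\epsilon$ and the other sides of length $\epsilon$, each with its own $k$ atoms. Table~\ref{tab} shows that this is far from optimal.

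\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}\hline
method & active atoms & exponent of the squared error & $d=20$, $k=4$\\ \hline\hline
vector quantization & $1$ & $2/d$ & $0.100$\\ \hline
flats with unshared atoms & $k\le d+1$ & $4/(2d-k+1)$ & $0.108$\\ \hline
multiscale coding (optimal) & $k\le d+1$ & $\frac4d\big(1-\binom dk/\binom{2d}k\big)$ & $0.189$\\ \hline
tangent planes & $d+1$ & $4/d$ & $0.200$\\ \hline
\end{tabular}
\caption{Exponents on manifolds of bounded curvature.}\label{tab}
\end{table}

Encoding successive residuals is the idea of multistage vector quantization \cite{juang}. Our code also assigns a different spatial range to each stage. For data that fill a sphere of the ambient space, distortion lower bounds follow from counting the $\binom Nk$ subspaces \cite{akcakaya}. On a manifold, such a count ignores the limits that curvature places on sharing.

A second group concerns sparse autoencoders. Gao et al.\ \cite{gao} fit a joint law in $N$ and $k$, and Zaher et al.\ \cite{zaher} relate fitted exponents to intrinsic dimension and curvature. Michaud, Gorton and McGrath \cite{michaud} assume a power law for the loss on each feature manifold. They leave its exponent undetermined, and they raise the case of a low-dimensional manifold that ripples through many directions. Equation (\ref{eq:main}) gives the worst-case exponent under a sparsity constraint, and our hard examples have exactly such ripples. We do not treat the penalized loss used in their experiments.

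Finally, the lower bound borrows several tools. A sparse factorization is a linear static data structure \cite{dgw}, and keeping a random subset of the memory is the cell sampling method \cite{ptw,larsen}. Setting aside a common core before sampling is familiar from sunflower arguments in property testing \cite{flv}. Our condition on supports is the spread condition used in \cite{alwz}. We also use Warren's bound on sign patterns \cite{warren,gj} and, for Theorem~\ref{thm:features}(ii), the Borsuk--Ulam argument of \cite{dhm}. The new step is an induction that applies cell sampling at a different scale for each shared atom, with the scale chosen from the shape of the set that shares the previous ones.

\section{Conclusion}

We have determined the worst-case reconstruction error of $k$-sparse dictionaries on $C^{1,p}$ manifolds for every fixed $k$ and $d$. The result is sharp up to constants once the ambient dimension is logarithmic in the dictionary size. The full tangent plane exponent requires $d+1$ active atoms, but a few active atoms give most of it in any dimension.

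Several questions remain. We have not optimized the dependence of the constants on $d$ and $k$. For fixed $D$ a gap of order $1/D$ remains in the exponent, and particular manifolds, such as spheres, can be much easier than the worst case. We do not know the exponent under bounds on higher derivatives. Nor do we know whether a one-layer encoder followed by top-$k$ selection can attain our upper bound.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lin}}

The vector on the left equals
\[
\big[\Phi(x)-\Phi(u_0)-J(x)(x-u_0)\big]+\sum_j\big[J(x)-J(u_j)\big]t_j\theta_j+J(x)\Big[x-u_0-\sum_jt_j\theta_j\Big].
\]
Integrating $J$ along the segment from $u_0$ to $x$ bounds the first term by $\|x-u_0\|^{1+p}$. The other two are bounded by the H\"older condition and by $\|J(x)\|\le1$.

\subsection{Proof of Proposition~\ref{prop:scales}}

We have $0<\pi_0\le\dots\le\pi_k=1$ and $\alpha_k=(1+p)(1-\pi_0)/d$. This gives $\epsilon=r_0^{1+p}$ and the two chains of inequalities. The relation $\pi_j(d+p(d-j))=p(d-j)\pi_{j+1}$ gives
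\[
(\delta_{j+1}/\delta_j)^{d-j}=N^{-p(d-j)(\pi_{j+1}-\pi_j)/d}=N^{-\pi_j},
\]
which is (\ref{eq:step}). For $j=0$ it yields $\delta_1^d=\kappa_0r_0^d=1/N$.

The ratio $\kappa_m/\delta_m=r_m^{p-d}/(N\epsilon)$ is nonincreasing in $m$, since $p\le d$. By (\ref{eq:step}),
\[
\Big(\frac{\kappa_j}{\delta_j}\Big)^{j'-j}\ge\prod_{m=j}^{j'-1}\frac{\kappa_m}{\delta_m}
=\prod_{m=j}^{j'-1}\frac{\delta_{m+1}^{d-m}}{\delta_m^{d-m+1}}=\frac{\delta_{j'}^{d-j'+1}}{\delta_j^{d-j+1}} .
\]
Multiplying by $\delta_j^{j'-j}$ proves (\ref{eq:jump}).

\subsection{Proof of Theorem~\ref{thm:upper}}

It is enough to obtain error $CN^{-\alpha_k}$ with at most $C_*N$ atoms. We can then replace $N$ by $\lfloor N/C_*\rfloor$, and use the zero code, whose error is at most $1$, when $N<C_*$. For $0<r\le1$, let $Z_r\subset\Omega$ be a grid of at most $(2/r)^d$ points such that every point of $\Omega$ is within $r$ of it in the $\infty$-norm.

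If $k>d$, take the atoms $\Phi(u)$ and $\pm J(u)e_1,\dots,\pm J(u)e_d$ for $u\in Z_{N^{-1/d}}$, where the $e_j$ are the coordinate vectors. Encode $x$ by the nearest $u$ and the coordinates of $x-u$. Lemma~\ref{lem:lin} gives error $CN^{-(1+p)/d}$.

Now let $k\le d$. For $1\le j<k$ put $\eta_j=\delta_{j+1}/\delta_j\le1$. Let $\Theta_j$ be the set of vectors in $[-1,1]^d$ with at most $d-j+1$ nonzero coordinates, of which one is $\pm1$ and the others are integer multiples of $\eta_j$. By (\ref{eq:step}), $|\Theta_j|\le C\eta_j^{-(d-j)}=CNr_j^d$. Take the atoms
\[
\Phi(u)\quad(u\in Z_{\delta_1}),\qquad\qquad J(u)\theta\quad(1\le j<k,\ u\in Z_{r_j},\ \theta\in\Theta_j).
\]
There are at most $CN$ of them, and each has norm at most $\sqrt d$.

Given $x$, let $u_0\in Z_{\delta_1}$ and $u_j\in Z_{r_j}$ be nearest grid points, and put $z_1=x-u_0$. Ties are broken in a fixed order. We maintain the property that $z_j$ has at most $d-j+1$ nonzero coordinates and $\|z_j\|_\infty\le\delta_j$. For $j<k$ let $t_j=\|z_j\|_\infty$. If $t_j=0$, all later coefficients and residuals are zero. Otherwise form $\theta_j\in\Theta_j$ from $z_j/t_j$ by keeping one coordinate equal to $\pm1$ and rounding the others toward zero to multiples of $\eta_j$. Then $z_{j+1}=z_j-t_j\theta_j$ has at most $d-j$ nonzero coordinates, and $\|z_{j+1}\|_\infty\le\eta_jt_j\le\delta_{j+1}$.

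The code gives weight $1$ to $\Phi(u_0)$ and weight $t_j\in[0,1]$ to $J(u_j)\theta_j$. These indices and weights do not depend on $\Phi$. By Lemma~\ref{lem:lin},
\[
\err(x)\le C\Big(\delta_1^{1+p}+\sum_{j=1}^{k-1}\delta_jr_j^p+\delta_k\Big)\le C\epsilon .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\mu=1/(2k+2)$. When $k>d$, define $r_0=N^{-1/d}$ and $\epsilon=r_0^{1+p}$. In all cases $\epsilon=N^{-\alpha_k}\ge N^{-2}$ and $r_0\ge N^{-1/d}$. We ignore the null set $\Omega\setminus[0,1)^d$ and use half-open dyadic cubes. For a set $A$ of positive volume, $\nu_A$ is the uniform distribution on $A$.

\paragraph{Step 1: Bumps at several scales.}
Let $\zeta\le\min(\mu/4,1/d)$ be a constant power of two, to be fixed in Step 3. Write $\lfloor r\rfloor_2$ for the largest power of two not exceeding $r$. We define a list of \emph{levels} $\ell$, each with a side length $h_\ell$ and a slope $g_\ell$:
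\[
\begin{array}{lll}
\text{bottom level:} & h_\ell=\zeta\lfloor r_0/2\rfloor_2, & g_\ell=r_0^p;\\[2pt]
\text{level $(j,i)$, for $1\le j<k$ and $1\le i\le I_j$:} & h_\ell=\zeta\lfloor 2^{-2i/3}r_j\rfloor_2, & g_\ell=2^{-i}r_j^p;\\[2pt]
\text{top level:} & h_\ell=\zeta, & g_\ell=1.
\end{array}
\]
Here $I_j$ is the least positive integer with $2^{I_j}\delta_j\ge\delta_0$. When $k>d$ we keep only the bottom level. Since $2^{I_j}\le2\delta_0/\delta_j\le2r_j/r_0$, the bottom level has the smallest side. Also $g_\ell/h_\ell^p\le C2^{-i/3}$ at level $(j,i)$, so
\begin{equation}\label{eq:sum}
\sum_\ell g_\ell/h_\ell^p\le C .
\end{equation}

A cube of level $\ell$ is a dyadic cube $Q\subset\Omega$ of side $h_\ell$. Denote its center by $x_Q$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Define
\[
\psi_{\ell,Q}(x)=g_\ell\,\chi\Big(\frac{x-x_Q}{h_\ell}\Big)\,(h_\ell,\ x-x_Q)\in\R^{d+1},\qquad
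f_\xi=\sum_{\ell,Q}\langle\xi_{\ell,Q},\psi_{\ell,Q}\rangle ,
\]
where $\xi_{\ell,Q}\in[-1,1]^{d+1}$. The bumps of one level have bounded overlap. Their contribution to $f_\xi$ therefore has value, gradient and Hessian bounded by $Cg_\ell h_\ell$, $Cg_\ell$ and $Cg_\ell/h_\ell$, so its $\|\cdot\|_{1,p}$ norm is at most $Cg_\ell/h_\ell^p$. By (\ref{eq:sum}), there is a constant $C_0\ge1$ with
\begin{equation}\label{eq:norm}
\|f_\xi\|_{1,p}\le C_0\quad\text{for all }\xi.
\end{equation}

Cubes of the same level are \emph{separated} if their centers are at least $2h_\ell$ apart in the $\infty$-norm. The bump of one then vanishes on the others. Splitting by parity shows that every family of cubes of one level has a separated subfamily containing a fraction at least $2^{-d}$ of it.

\begin{definition}[Configuration]
Points $x_1,\dots,x_t$ in a cube $Q$ of level $\ell$ are $\sigma$-independent at that level if
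\[
\Big\|\sum_ma_m\psi_{\ell,Q}(x_m)\Big\|\ge\sigma\|a\|\quad\text{for all }a\in\R^t.
\]
A $\sigma$-configuration of type $(\ell,t,L)$, where $1\le t\le d+1$ and $L\ge1$, consists of $L$ separated cubes of level $\ell$ and a $\sigma$-independent $t$-tuple in each. Given supports $S(x)\subset[N]$, it is overloaded if the union of the supports of its $tL$ points has at most $tL-L/2-1$ elements.
\end{definition}

The term $-1$ leaves room for the offset $v_0$. A single point in a bottom cube is $(\zeta\epsilon/4)$-independent, because the first coordinate of its bump is $g_\ell h_\ell\ge\zeta\epsilon/4$. Steps 2 and 3 prove the following statement.

\begin{lemma}[Overload]\label{lem:overload}
There is a constant $c_0\le1$ with the following property. Let $G\subset\Omega$ have volume at least $\mu$, and let $S$ be a measurable map from $G$ to subsets of $[N]$ of size at most $k$. Then there is an overloaded $c_0\epsilon$-configuration with all its points in $G$.
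\end{lemma}

If $k>d$, then $G$ meets at least $\mu(\zeta r_0/2)^{-d}$ bottom cubes. Among them are $L\ge\mu\zeta^{-d}N\ge4N$ separated ones. One point of $G$ from each gives the configuration, since $N\le L/2-1$. In Steps 2 and 3 we therefore assume $k\le d$, and we fix $G$ and $S$.

\paragraph{Step 2: Two sampling lemmas.}
The constants in this step do not depend on $\zeta$ or $\sigma$. For an affine subspace $E\subset\R^d$, let $E^\lambda$ be the set of points at distance at most $\lambda$ from it. For $1\le j\le d$ define
\[
M_j(A,\lambda)=\sup\{\nu_A(E^\lambda):\ \dim E=j-1\}.
\]

\begin{lemma}[Wide Simplices]\label{lem:wide}
Let $A$ be a set of positive volume in a cube $Q$ of level $\ell$, and suppose $M_j(A,\lambda)\le1-w$ with $0<w<1$. Then $j+1$ independent draws from $\nu_A$ are $\frac{g_\ell\lambda}{d+1}$-independent with probability at least $\omega(w)=cw^{2d+2}$.
\end{lemma}

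\begin{proof}
Draw $n=\lceil K/w^2\rceil$ points, where $K\ge d+1$ is a large constant. Almost surely any $j+1$ of them are affinely independent. The probability that all $n$ points lie within $\lambda$ of the affine hull of some $j$ of them is at most
\[
n^j(1-w)^{n-j}\le(en)^je^{-\sqrt n}\le1/2 .
\]
Suppose this does not happen, and choose $j+1$ of the points that span a simplex of largest $j$-dimensional volume. Each vertex is a farthest sample point from the affine hull of the other vertices. Hence all altitudes of the simplex exceed $\lambda$. By a union bound, $j+1$ independent draws have all altitudes greater than $\lambda$ with probability at least $n^{-j-1}/2\ge cw^{2d+2}$.

For such points $x_1,\dots,x_{j+1}$ there are affine functions $b_m$ with $b_m(x_m)=1$, $b_m(x_{m'})=0$ for $m'\ne m$, and $\|\nabla b_m\|\le1/\lambda$. Each $b_m$ vanishes somewhere in $Q$, so $|b_m(x_Q)|\le\sqrt d\,h_\ell/\lambda$. On $Q$ we have $b_m=\langle y_m,\psi_{\ell,Q}\rangle$, where $y_m=g_\ell^{-1}(b_m(x_Q)/h_\ell,\nabla b_m)$ has norm at most $\sqrt{d+1}/(g_\ell\lambda)$. The claim follows from $a_m=\langle y_m,\sum_{m'}a_{m'}\psi_{\ell,Q}(x_{m'})\rangle$.
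\end{proof}

Fix $\sigma>0$. For $0\le j\le k$, $\kappa\ge1/N$ and $0<\omega\le1$, call a cube $Q$ of level $\ell$ \emph{$(j,\kappa,\omega)$-diffuse} if there are a set $A\subset G\cap Q$ of positive volume and a set $T\subset[N]$ of size $j$ such that
\begin{itemize}
\item[(a)] $\nu_A\{x:U\subset S(x)\}\le\kappa^{|U|}$ for every nonempty $U\subset[N]\setminus T$;
\item[(b)] $j+1$ independent draws from $\nu_A$ are $\sigma$-independent at level $\ell$ with probability at least $\omega$.
\end{itemize}

\begin{lemma}[Sampling Atoms]\label{lem:cell}
If $G$ contains no overloaded $\sigma$-configuration, then each level has at most $C\kappa N/\omega$ cubes that are $(j,\kappa,\omega)$-diffuse.
\end{lemma}

\begin{proof}
Put $\rho=(d+1)\kappa/\omega$ and $b=k(d+1)$. Let $R$ contain each element of $[N]$ independently with probability $\min(\rho,1)$. Fix a witness $(A,T)$ for each diffuse cube. Say that the cube is \emph{resolved} if $A$ contains a $\sigma$-independent $(j+1)$-tuple whose supports all lie in $T\cup R$.

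We claim that each diffuse cube is resolved with probability at least $2^{-b}$. This is clear if $\rho\ge1$, so let $\rho<1$. Draw $j+1$ points from $\nu_A$, conditioned on being $\sigma$-independent, and let $X$ be the union of their supports with $T$ removed. Then $|X|\le b$. If $U\subset X$, each element of $U$ can be assigned to one of the points whose support contains it. Summing over assignments and using (a) and (b) gives, for nonempty $U$,
\[
\Pr[U\subset X]\le\omega^{-1}((j+1)\kappa)^{|U|}\le\rho^{|U|}.
\]
Let $Z=\E_X[\rho^{-|X|}\mathbf 1\{X\subset R\}]$, and let $X'$ be an independent copy of $X$. Then $\E_RZ=1$ and
\[
\E_RZ^2=\E\,\rho^{-|X\cap X'|}\le\E_X\sum_{U\subset X}\rho^{-|U|}\Pr[U\subset X']\le2^b.
\]
By Cauchy--Schwarz, $\Pr[Z>0]\ge2^{-b}$, which proves the claim.

Now take $L'$ separated diffuse cubes, and let $L$ be the number of them that are resolved. The tuples in the resolved cubes use at most $jL+|R|$ atoms in total. If $L\ge2|R|+2$, they form an overloaded configuration with $t=j+1$. Hence $L\le2|R|+1$ for every $R$. Taking expectations gives $2^{-b}L'\le2\rho N+1\le3\rho N$. Passing to a separated subfamily loses a factor of at most $2^d$.
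\end{proof}

\paragraph{Step 3: Proof of Lemma~\ref{lem:overload}.}
Let $\sigma=c_0\epsilon$, and suppose that $G$ contains no overloaded $\sigma$-configuration. We will choose $c_0$ last. No other constant in this step depends on it.

Put $w_i=1/((i+1)(i+2))$ and $\omega_i=\omega(w_i)$ for $i\ge0$. Call the following cubes \emph{exceptional}: the bottom cubes that are $(0,\kappa_0,1)$-diffuse, the cubes of level $(j,i)$ that are $(j,2^i\kappa_j,\omega_i)$-diffuse, and the top cubes that are $(k,\kappa_k,\omega_0)$-diffuse. By Lemma~\ref{lem:cell} and the identity $\kappa_jNr_j^d=1$, their total volume is at most
\[
C\zeta^d\Big(1+k\sum_{i\ge1}2^{-i/3}\omega_i^{-1}+\omega_0^{-1}\Big),
\]
with $C$ independent of $\zeta$. We used $2^i2^{-2di/3}\le2^{-i/3}$, which is valid because levels $(j,i)$ exist only when $d\ge k\ge2$. The series converges, since $\omega_i^{-1}$ is polynomial in $i$. Fix $\zeta$ so that this volume is at most $\mu/2$.

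Every exceptional cube is a union of bottom cubes. So there is a bottom cube $Q_0$ that lies in no exceptional cube and satisfies
\[
\vol(G\cap Q_0)\ge(\mu/2)\vol(Q_0)\ge c\delta_0^d.
\]
Its diameter is at most $\delta_0$. The rest of the argument takes place in $Q_0$.

Let $\Lambda\ge1$ be a sufficiently large constant. For $1\le j\le k$, a \emph{state of rank $j$} is a pair $(A,T)$ such that $A\subset G\cap Q_0$ has positive volume, $|T|=j$, $T\subset S(x)$ for all $x\in A$, and
\begin{equation}\label{eq:thick}
M_j(A,\lambda)\le\Lambda^j(\lambda/\delta_j)^{d-j+1}\quad\text{for all }\lambda>0 .
\end{equation}
We show that a state exists, that its rank can be increased to $k$, and that rank $k$ is impossible.

\medskip\noindent\emph{A first state.}
If $c_0\le\zeta/4$, the pair $(G\cap Q_0,\emptyset)$ satisfies (b) at the bottom level with $j=0$ and $\omega=1$. As $Q_0$ is not exceptional, (a) fails for $\kappa=\kappa_0$. Thus there is a set $U$ of some size $j\ge1$ such that $A=\{x\in G\cap Q_0:U\subset S(x)\}$ has relative volume greater than $\kappa_0^j$ in $G\cap Q_0$. Since $A$ is nonempty, $j\le k$. If $\dim E=j-1$, then $\vol(E^\lambda\cap Q_0)\le C\delta_0^{j-1}\lambda^{d-j+1}$. By (\ref{eq:jump}),
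\[
M_j(A,\lambda)\le C\kappa_0^{-j}(\lambda/\delta_0)^{d-j+1}\le C(\lambda/\delta_j)^{d-j+1}.
\]
So $(A,U)$ is a state if $\Lambda$ is large enough.

\medskip\noindent\emph{Increasing the rank.}
Let $(A,T)$ be a state of rank $j<k$. We first find the width of $A$. Put $\lambda_0=\delta_j/(2\Lambda^j)$ and $\lambda_i=2^i\delta_j$ for $i\ge1$. By (\ref{eq:thick}), $M_j(A,\lambda_0)\le1/2$. Also $M_j(A,\lambda_{I_j})=1$, because $\lambda_{I_j}\ge\delta_0$. Let $i$ be the least index with $M_j(A,\lambda_i)>1-1/(i+2)$, so that $1\le i\le I_j$. Choose an affine subspace $E$ of dimension $j-1$ such that
\[
A'=A\cap E^{\lambda_i}\quad\text{satisfies}\quad\nu_A(A')>1-\frac1{i+2}.
\]
By minimality, $M_j(A,\lambda_{i-1})\le1-1/(i+1)$. Outside the $\lambda_{i-1}$-neighborhood of any affine subspace of dimension $j-1$, the set $A'$ therefore keeps $\nu_A$-measure at least $w_i$. Hence $M_j(A',\lambda_{i-1})\le1-w_i$.

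Apply Lemma~\ref{lem:wide} to $A'$ in the cube of level $\ell=(j,i)$ that contains $Q_0$. Since $\lambda_{i-1}\ge\lambda_i/(4\Lambda^j)$ and $g_\ell\lambda_i=\epsilon$, condition (b) holds with $\omega=\omega_i$, provided that
\begin{equation}\label{eq:c0}
c_0\le\frac1{4(d+1)\Lambda^k}.
\end{equation}
This cube is not exceptional, so (a) fails for $(A',T)$ with $\kappa=2^i\kappa_j$. We obtain a set $U$ of size $u\ge1$, disjoint from $T$, such that $A''=\{x\in A':U\subset S(x)\}$ satisfies
\begin{equation}\label{eq:heavy}
\vol(A'')\ge\tfrac12(2^i\kappa_j)^u\vol(A).
\end{equation}
Put $j'=j+u$. Then $j'\le k$, because $T\cup U\subset S(x)$ on $A''$.

We check (\ref{eq:thick}) for $(A'',T\cup U)$. It is trivial for $\lambda>\delta_{j'}$, so assume $\lambda\le\delta_{j'}$, and hence $\lambda\le\lambda_i$. Let $E'$ be an affine subspace of dimension $j'-1$. Its direction space contains a $u$-dimensional subspace $W$ orthogonal to the direction space of $E$. The orthogonal projection $P_W$ maps $E^{\lambda_i}$ into a ball of radius $\lambda_i$ in $W$. Cover this ball by at most $C(\lambda_i/\lambda)^u$ balls of radius $\lambda$, with centers $z\in W$. Each set $E'_z=\{y\in E':P_Wy=z\}$ is an affine subspace of dimension $j-1$.

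Let $x\in E^{\lambda_i}\cap(E')^\lambda$, let $y$ be its projection onto $E'$, and let $z$ be a center within $\lambda$ of $P_Wx=P_Wy$. Then $y+z-P_Wy$ lies in $E'_z$ and is within $2\lambda$ of $x$. Applying (\ref{eq:thick}) for $A$ to every $E'_z$ gives
\begin{align*}
\vol(A''\cap(E')^\lambda)&\le C\Big(\frac{\lambda_i}\lambda\Big)^u\Lambda^j\Big(\frac{2\lambda}{\delta_j}\Big)^{d-j+1}\vol(A)\\
&\le C\Lambda^j\,2^{iu}\Big(\frac\lambda{\delta_j}\Big)^{d-j'+1}\vol(A).
\end{align*}
When we divide by (\ref{eq:heavy}), the factors $2^{iu}$ cancel. By (\ref{eq:jump}),
\[
M_{j'}(A'',\lambda)\le C\Lambda^j\kappa_j^{-u}(\lambda/\delta_j)^{d-j'+1}\le C\Lambda^j(\lambda/\delta_{j'})^{d-j'+1}.
\]
This $C$ does not depend on $\Lambda$. Taking $\Lambda\ge C$ makes $(A'',T\cup U)$ a state of rank $j'$.

\medskip\noindent\emph{Rank $k$.}
Having fixed $\zeta$ and $\Lambda$, choose $c_0\le\zeta/4$ satisfying (\ref{eq:c0}). After fewer than $k$ increases we reach a state $(A,T)$ of rank $k$. Then $S(x)=T$ on $A$, so (a) holds for every $\kappa$. Since $\delta_k=\epsilon$, (\ref{eq:thick}) gives $M_k(A,\epsilon/(2\Lambda^k))\le1/2=1-w_0$. By Lemma~\ref{lem:wide} and (\ref{eq:c0}), condition (b) holds at the top level with $\omega=\omega_0$. So the top cube containing $Q_0$ is exceptional. This contradiction proves Lemma~\ref{lem:overload}.

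\paragraph{Step 4: A random graph.}
From now on $\sigma=c_0\epsilon$ and $D'=D-d$. Let $\xi^1,\dots,\xi^{D'}$ be coefficient arrays whose entries are independent and uniform on $[-1,1]$. Define
\[
F_N=(D')^{-1/2}\big(f_{\xi^1},\dots,f_{\xi^{D'}}\big).
\]
By (\ref{eq:norm}), $\|F_N\|_{1,p}\le C_0$ for every outcome. The map $H$ in the next lemma is needed only for part (ii) of the theorem.

\begin{lemma}[Random Graphs]\label{lem:random}
For $D\ge D_0$ there is a number $\tau\ge cN^{-C/D}$ with the following property. Fix $H:\Omega\to\R^{D'}$ with $\|H\|_{1,p}\le4C_0N$, and let $\Psi=F_N+H$. Outside an event of probability at most $1/(3N)$, we have
\[
\max_m\|\Psi(x_m)-y_m\|>\tau\sigma
\]
whenever $x_1,\dots,x_n$, with $n=tL$, is a $\sigma$-configuration of type $(\ell,t,L)$, and each $y_m$ is a linear combination of at most $k+1$ vectors from a common set of at most $n-L/2$ vectors.
\end{lemma}

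\begin{proof}
Let $0<\tau\le1$ and $\eta=\tau\sigma/(5C_0N)$. The map $\Psi$ is bounded by $5C_0N$ and is Lipschitz with the same constant. There are at most $CN$ levels, and $n\le CN$ for every configuration. Fix a type.

We first discretize the points. Divide $\Omega$ into at most $C\eta^{-d}$ cells of diameter at most $\eta$. From every $n$-tuple of cells that contains a configuration of this type, select one such configuration. This gives at most $(C/\eta)^{dn}$ representatives.

We next discretize the coefficients. The matrix with rows $y_m$ has all its columns in the column space $W\subset\R^n$ of an $n\times q$ matrix $\Gamma$, where $q\le n-L/2$ and each row of $\Gamma$ has at most $k+1$ nonzero entries. By deleting columns we may assume that $\Gamma$ has full column rank, or that $W=\{0\}$. There are at most $n^{(k+1)n+1}$ choices of $q$ and of the positions of the nonzero entries. Fix one with $q\ge1$. The entries of $P_W=\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top$ are ratios $R_{ab}/\Delta$, where $\Delta=\det\Gamma^\top\Gamma>0$. Both $R_{ab}$ and $\Delta$ are polynomials of degree at most $2n$ in at most $(k+1)n$ variables. The signs of the at most $5n^3/\eta$ polynomials
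\[
R_{ab}-z\Delta,\qquad z\in(\eta/n)\mathbb Z\cap[-2,2],
\]
determine every entry of $P_W$ to within $\eta/n$, and hence determine $P_W$ to within $\eta$ in operator norm.

Warren's theorem \cite{warren}, in the form given in \cite{gj}, states that $s\ge v$ real polynomials of degree at most $r$ in $v$ variables have at most $(8ers/v)^v$ sign vectors in $\{-,0,+\}^s$. By repeating polynomials, the bound $(8ers)^v$ holds for every $s\ge1$. Selecting one subspace for each sign vector that occurs thus gives at most $(Cn^4/\eta)^{(k+1)n}$ representatives.

Recall that $\sigma\ge c_0N^{-2}$. For a given $L$, and over all $\ell$ and $t$, the number of pairs of a representative configuration and a representative subspace is therefore at most
\begin{equation}\label{eq:count}
(C_1N/\tau)^{C_1L},
\end{equation}
for a constant $C_1\ge1$. Suppose the conclusion of the lemma fails. Replace the points by their representative, and then the subspace by its representative. Each replacement costs at most $\sqrt n\,\tau\sigma$ in the Frobenius norm. So some representative pair satisfies
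\begin{equation}\label{eq:event}
\|(\mathrm{Id}-P_W)Y\|_F\le3\sqrt n\,\tau\sigma,
\end{equation}
where $Y$ is the $n\times D'$ matrix with rows $\Psi(x_m)$.

We bound the probability of (\ref{eq:event}) for a fixed pair. Condition on all random coefficients except those of level $\ell$ that belong to the $L$ cubes of the configuration. Column $a$ of $\sqrt{D'}\,Y$ is then a fixed vector plus $B\tilde\xi^a$, where the $\tilde\xi^a$ are independent and uniform on $[-1,1]^{(d+1)L}$. Because the cubes are separated, $B$ is block diagonal. By $\sigma$-independence, $\|B^\top z\|\ge\sigma\|z\|$ for all $z\in\R^n$.

Let $s=\lceil L/2\rceil$, and let $O$ be an $s\times n$ matrix whose rows are orthonormal and orthogonal to $W$. All $s$ singular values of $OB$ are at least $\sigma$. Event (\ref{eq:event}) puts the vector $(OB\tilde\xi^a)_{a\le D'}\in\R^{sD'}$ in a fixed ball of radius $3\tau\sigma\sqrt{nD'}$. If the $\tilde\xi^a$ were standard Gaussian, this vector would have density at most $(2\pi\sigma^2)^{-sD'/2}$. A ball of radius $R$ in $\R^q$ has volume at most $(2\pi eR^2/q)^{q/2}$. Finally, the uniform density on $[-1,1]$ is at most three times the standard Gaussian density. Since $L\le2s$ and $n\le2(d+1)s$, the probability of (\ref{eq:event}) is at most
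\[
3^{(d+1)LD'}\big(9en\tau^2/s\big)^{sD'/2}\le(C_2\tau)^{sD'}\le(C_2\tau)^{LD'/2},
\]
for a constant $C_2\ge1$, as long as $C_2\tau\le1$.

Take an integer $D_0\ge2d+4C_1$, so that $D'\ge\max(D/2,4C_1)$, and define $\tau$ by
\[
C_2\tau=\big[4N(C_1C_2N)^{C_1}\big]^{-4/D'} .
\]
Then $\tau\ge cN^{-C/D}$ and
\[
(C_1N/\tau)^{C_1}(C_2\tau)^{D'/2}\le(C_1C_2N)^{C_1}(C_2\tau)^{D'/4}=\frac1{4N}.
\]
By (\ref{eq:count}), the total probability of failure is at most $\sum_{L\ge1}(4N)^{-L}\le1/(3N)$.
\end{proof}

\paragraph{Step 5: Conclusion.}
Let $c_1=1/(\sqrt d+2C_0)$. For part (i), choose an outcome $F=F_N$ for which Lemma~\ref{lem:random} holds with $H=0$. Then $\Phi(x)=c_1(x,F(x))$ is a patch. Given a dictionary and a code with $\E_x|S(x)|\le k$, let
\[
G=\{x:\ |S(x)|\le k\ \text{ and }\ \err(x)\le c_1\tau\sigma\}.
\]
If $\vol(G)\ge\mu$, Lemma~\ref{lem:overload} gives an overloaded configuration in $G$. Counting the offset, each of its $n$ reconstructions combines at most $k+1$ vectors from a common set of at most $n-L/2$. Their last $D'$ coordinates, divided by $c_1$, contradict Lemma~\ref{lem:random}. Hence $\vol(G)<\mu$. By Markov's inequality, $|S(x)|\le k$ has probability at least $1/(k+1)=2\mu$. Therefore $\err(x)>c_1\tau\sigma\ge cN^{-\alpha_k-C/D}$ with probability at least $\mu$.

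For part (ii), let $F=\sum_{m\ge1}m^{-2}F_{2^m}$ with independent terms. Then $\|F\|_{1,p}\le2C_0$, so $\Phi(x)=c_1(x,F(x))$ is again a patch. For each $m$ we can write $m^2F=F_{2^m}+H_m$, where $H_m$ is independent of $F_{2^m}$ and $\|H_m\|_{1,p}\le2C_0m^2\le4C_02^m$. Apply Lemma~\ref{lem:random} conditionally on $H_m$. The failure probabilities sum to at most $1/3$, so some outcome works for all $m$. For this outcome, the argument for part (i) applies at $N=2^m$ with the threshold divided by $m^2$. For general $N\ge2$, add unused atoms to reach the next power of two.

\subsection{Proof of Theorem~\ref{thm:gen}}

On the image of a patch, $0\le\phi\le1$, because $\gamma=0$ is allowed. Rounding each atom to a $(1/n)$-net of the ball of radius $\sqrt d$ changes $\sqrt\phi$ by at most $k/n$. There are at most $K=(3\sqrt d\,n)^{ND}$ rounded dictionaries. Write $\hat\E$ for the empirical mean. For a fixed $V$, the Chernoff bound gives
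\[
\Pr\big[\hat\E\phi(V,z)\le\tfrac12\E\phi(V,z)\big]\le\exp(-n\E\phi(V,z)/8).
\]
So with probability at least $1-\eta$, every rounded dictionary satisfies $\E\phi\le2\hat\E\phi+8\log(K/\eta)/n$. Apply this to the rounding of $\hat V$, and use $(a+b)^2\le2a^2+2b^2$ twice:
\[
\E\phi(\hat V,z)\le8\hat\E\phi(\hat V,z)+\frac{16\log(K/\eta)}n+\frac{10k^2}{n^2}.
\]
Theorem~\ref{thm:upper} and the minimality of $\hat V$ give $\hat\E\phi(\hat V,z)\le CN^{-2\alpha_k}$.

\subsection{Proof of Theorem~\ref{thm:features}}

The upper bound in (i) is Theorem~\ref{thm:upper} with $D=1$. For the lower bound, suppose that every $f\in\cF$ has weights with mean squared error at most $\Delta^2$. Take $D=\max(D_0,\lceil\log N\rceil)$ and the patch $\Phi=c_1(x,F_N)$ of Step 5. The coordinates of $x$ and the functions $f_{\xi^a}/C_0$ belong to $\cF$. Scaling their weights and assembling them into atoms gives a dictionary with
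\[
\E_x\err(x)^2\le c_1^2(d+C_0^2)\Delta^2\le\Delta^2.
\]
Theorem~\ref{thm:lower}(i) then implies $\Delta^2\ge cN^{-2\alpha_k}$.

For (ii), apply Lemma~\ref{lem:overload} with $G=\Omega$. It gives a $\sigma$-configuration $x_1,\dots,x_n$, with $\sigma=c_0\epsilon$, at which the predictor reads only $q\le n-1$ coordinates of $w$ in total. Let $B$ be the block diagonal matrix that maps the coefficients of the configuration's bumps to the values at these points. For a unit vector $a\in\R^n$, let $\xi(a)$ be the solution of least norm of
\[
B\xi=\frac{\sigma\,a}{\sqrt{d+1}\,\|a\|_\infty},
\]
and set all other coefficients to zero. By $\sigma$-independence, each block of $\xi(a)$ has norm at most $1$. Thus $f^a=f_{\xi(a)}/C_0$ belongs to $\cF$, and the map $a\mapsto f^a$ is odd and continuous. By the Borsuk--Ulam theorem, there is an $a$ for which $w(f^a)$ and $w(-f^a)$ agree on those $q$ coordinates. The two predictions then agree at every $x_m$. At an index with $|a_m|=\|a\|_\infty$, one of them has error at least $\sigma/(C_0\sqrt{d+1})\ge cN^{-\alpha_k}$.

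\end{document}
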